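# The Complexity of Mixing Proximal Gradient and Newton Steps in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing $g+h$ to accuracy $\delta$, where $g$ is convex with $L_0$-Lipschitz gradient and $L_1$-Lipschitz Hessian, $h$ is closed and convex, and a solution lies within distance $D$ of the starting point. Monteiro and Svaiter gave two accelerated methods for this problem. One uses $\mathcal O(N_*)$ resolvents of $\partial h$, where $N_*=(L_0D^2/\delta)^{1/2}$. The other solves, up to a logarithmic factor, $\mathcal O(S_*)$ Newton subproblems, where $S_*=(L_1D^3/\delta)^{2/7}$.

We determine, up to absolute constants, what any mixture of these operations can achieve in a high-dimensional oracle model with $N_*,S_*\ge50$. Charge $1/N_*$ for each round of queries, and a further $\min\{1/S_*,\sqrt{\lambda\delta}/D\}$ if it solves Newton subproblems with largest stepsize $\lambda$. Every randomized method must pay a constant total price, even if it sees full Hessians. Conversely, a sufficiently large constant price is enough when the stepsize bounds are used in nondecreasing order. Thus $o(N_*)$ cheap rounds cannot reduce the order of the number of Newton subproblems, and large stepsizes are necessary. We also prove the first of these conclusions for unconstrained problems whose Hessians are accessed through products and linear solves.

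**Key words:** complexity, lower bound, convex programming, proximal Newton method, accelerated gradient, large stepsize, randomized method

## 1 Introduction

Many convex optimization problems have the form

$$f_*:=\min\{f(x):=g(x)+h(x):x\in\mathbb E\},\tag{1}$$

where $g$ is smooth and $h$ represents constraints or a nonsmooth regularizer. A proximal gradient step for (1) needs a gradient of $g$ and a resolvent $(I+\lambda\partial h)^{-1}$. A Newton step needs the point

$$y(\lambda,x):=\operatorname*{argmin}_{u\in\mathbb E}\Big\{g_x(u)+h(u)+\frac1{2\lambda}\|u-x\|^2\Big\},\tag{2}$$

where $g_x$ is the second-order Taylor polynomial of $g$ at $x$. The second operation is usually much more expensive than the first.

Monteiro and Svaiter [9] analyzed both operations within their accelerated hybrid proximal extragradient (A-HPE) framework, whose error after steps $\lambda_1,\dots,\lambda_k$ is at most $2D^2/(\sum_j\sqrt{\lambda_j})^2$. Put

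$$N_*:=\Big(\frac{L_0D^2}{\delta}\Big)^{1/2},\qquad S_*:=\Big(\frac{L_1D^3}{\delta}\Big)^{2/7}.\tag{3}$$

Their first-order implementation reaches accuracy $\delta$ in $\mathcal O(N_*)$ proximal gradient steps. Their second-order implementation, the A-NPE method, makes $\mathcal O(S_*)$ calls, up to a logarithmic factor, to a *Newton Black-Box* that solves (2). Second-order methods without this factor were later found in [2, 8].

Arjevani, Shamir and Shiff [1] proved that deterministic methods need $\Omega(\min\{N_*,S_*\})$ second-order queries. The exponent $2/7$ was extended to randomized methods, with a logarithmic loss, in [7]. Dorn [6] obtained the full bound for randomized parallel methods.

These results count all queries alike. When $S_*\ll N_*$, they do not say how many of the queries must be Newton subproblems. This matters because another expensive resource, the Hessian evaluation, can be traded for gradients [5]. Zhang, Chen, Liu and Zhang [12] showed that with one Hessian per $r$ gradients, about $r+r^{1/7}S_*$ gradients suffice for unconstrained problems, and that the term $r^{1/7}S_*$ is necessary. One might expect a similar trade for (2).

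We show that there is none. We assign a price to each query and prove that accuracy $\delta$ requires, and is attained at, a constant total price. In particular, with $N$ rounds of queries, $S$ of which solve Newton subproblems, the optimal dimension-independent error is

$$\Theta\Big(\min\Big\{\frac{L_0D^2}{N^2},\ \frac{L_1D^3}{S^{7/2}}\Big\}\Big),\qquad 2\le S\le N.\tag{4}$$

Hence no hybrid improves on the better of the two methods in [9], beyond removing the logarithm. The lower bound allows randomization, parallel queries and full Hessian matrices in every round. It also allows (2) to be replaced by any strictly convex, superlinearly growing model of the method's choice, added to $h$. The price of a Newton query depends on its stepsize, and this shows that stepsizes as large as those of the A-NPE method are necessary.

Our construction builds on the chains with hidden directions of [1, 10] and on the idea of Woodworth and Srebro [11] of dividing a chain between two functions. The new ingredient is a chain with two scales. A few links belong to $g$ and stop the subproblem solver. Between them lie long stretches that delay all cheap queries, and which are weighted so that they change the distance to the solution by only a constant factor. The matching method is an adaptation of the damping technique of [2].

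Section 2 defines the oracle model and the prices. Section 3 proves the lower bound, and Section 4 gives the matching method. Section 5 derives (4) and the necessity of large stepsizes. Section 6 treats unconstrained problems. Section 7 discusses the scope of the results.

## 2 Basic definitions and notation

This section describes the problems, the queries and their prices, and recalls two results from [9].

Let $\mathbb E$ be a finite-dimensional Euclidean space, and write $t_+=\max\{t,0\}$. Given $L_0,L_1,D>0$, an *instance* on $\mathbb E$ is a pair $(g,h)$ such that:

A.1) $g:\mathbb E\to\mathbb R$ is convex and twice differentiable, and $h$ is proper, closed and convex;

A.2) $\nabla g$ is $L_0$-Lipschitz and $g''$ is $L_1$-Lipschitz in the operator norm;

A.3) problem (1) has a solution $x_*$ with $\|x_*\|\le D$.

These conditions imply the assumptions of both implementations in [9], with starting point $0$.

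**Definition 2.1.** *There are three kinds of queries.*

*a) A simple query $(\lambda,x)$, with $\lambda>0$, returns $g(x)$, $\nabla g(x)$, $g''(x)$, $h(x)$ and $(I+\lambda\partial h)^{-1}(x)$.*

*b) A Newton query $(\lambda,x)$, with stepsize $\lambda>0$, returns the exact solution $y(\lambda,x)$ of (2).*

*c) A general query is a strictly convex function $\phi:\mathbb E\to\mathbb R$ with $\phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. It returns the minimizer of $\phi+h$.*

General queries cover cubic-regularized, quasi-Newton and proximal bundle subproblems built from earlier answers.

Fix an arbitrary integer $Q\ge2$. A *method* works in rounds. In each round it submits at most $Q$ queries, and at the end it outputs a point $\hat y$. Its decisions are measurable functions of a random seed and the answers from earlier rounds. It may know $L_0,L_1,D,\delta$ and perform unlimited computation. A bound on its resources is understood to hold for every sequence of answers. This can always be enforced by stopping the method.

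**Definition 2.2.** *Given $\delta>0$, let $N_*,S_*$ be as in (3), and set*

$$\omega(\lambda):=\min\Big\{\frac1{S_*},\frac{\sqrt{\lambda\delta}}D\Big\},\qquad 0<\lambda\le\infty.$$

*The price of a simple query is $1/N_*$. The price of a Newton query with stepsize $\lambda$ is $1/N_*+\omega(\lambda)$. The price of a general query is $1/N_*+1/S_*$. The price of a round is the largest price of its queries, and the total price is the sum over all rounds.*

**Proposition 2.3** ([9, Propositions 5.2(a) and 7.1(b)]). *For every instance, the following hold.*

*a) The first-order method of [9], with $\sigma=1$, uses one gradient and one resolvent per iteration, and its $k$-th iterate has error at most $2L_0D^2/k^2$.*

*b) For fixed $x$, the function $\varphi(\lambda)=\lambda\|y(\lambda,x)-x\|$ satisfies $2\varphi(\lambda)\le\varphi(2\lambda)\le4\varphi(\lambda)$.*

## 3 A lower bound on the total price

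This section is devoted to our main result.

**Theorem 3.1.** *Assume that $\min\{N_*,S_*\}\ge50$. There is a space $\mathbb E$, of dimension polynomial in $N_*$ and $Q$, with the following property. For every method on $\mathbb E$ with total price at most $1/200$, there is an instance on which $f(\hat y)-f_*\ge2\delta$ with probability at least $3/4$.*

Two comments may help in reading the theorem. First, the query points are neither bounded nor restricted to the span of earlier answers. Second, an exact solution of (2) is a valid answer of the inexact Newton Black-Box of [9], so the theorem applies to that oracle as well.

### 3.1 The hard instances

The chain has $B$ blocks of length $m$, where

$$B=\Big\lfloor\frac{\min\{N_*,S_*\}}{50}\Big\rfloor,\qquad m=\Big\lfloor\frac{N_*}{25B}\Big\rfloor,\qquad n=mB.$$

Then $B\ge1$, $m\ge2$, and

$$\frac{N_*}{50}\le n\le\frac{N_*}{25},\qquad B\le\frac{S_*}{50},\qquad\frac1B\le\frac{100}{N_*}+\frac{100}{S_*}.\tag{5}$$

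We also set

$$R=10B^{3/2},\qquad\theta=\frac1{16m^4BR},\qquad\eta=2\theta,\qquad M=\Big\lceil\frac{16Qn^2}{\theta^2}\Big\rceil,$$

so that

$$(B+1)\eta(R+1)\le8\theta BR\le1/32.\tag{6}$$

Let $I_g$ consist of the indices $i\in\{1,\dots,n\}$ with $i\equiv1\pmod m$, and let $I_h$ consist of the others. Define $w_i=1$ if $i\equiv0$ or $1\pmod m$, and $w_i=m^{-1/2}$ otherwise. Thus

$$\sum_{i=1}^nw_i^2\le3B,\qquad\sum_{i=1}^nw_i^{-2}\le m^2B.\tag{7}$$

Let $\psi:\mathbb R\to\mathbb R$ be the $C^3$ function that vanishes on $(-\infty,0]$ and has $\psi''(t)=\sin^2(\pi t/2)$ on $[0,2]$ and $\psi''=0$ elsewhere. Since $\psi''$ is a probability density with mean one,

$$0\le\psi'\le1,\qquad0\le\psi''\le1,\qquad|\psi'''|\le\pi/2,\qquad\psi(t)\ge(t-1)_+.\tag{8}$$

Take $\mathbb E=\mathbb R^M\times\mathbb R^M$, with elements $x=(x^1,x^2)$. Given orthonormal vectors $u_1,\dots,u_n\in\mathbb R^M$, define $q_0\equiv4B$ and

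$$p_i(x)=\frac{\langle u_i,x^1\rangle}{w_i},\qquad q_i(x)=\frac{\langle u_i,x^2\rangle}{w_i},\qquad\ell_i=q_{i-1}-p_i,\qquad1\le i\le n.$$

With $\rho(x)=(1+\|x\|^2)^{1/2}$, put

$$\Phi(x)=\sum_{i\in I_g}\psi\big(\ell_i(x)-\eta\rho(x)\big)+(B+1)\eta\rho(x),\tag{9}$$

$$G(x)=\frac{m^2}2\|x^1-x^2\|^2+\Phi(x),\qquad
H(x)=\begin{cases}\sum_{i\in I_h}(\ell_i(x)-1/m)_+,&\|x\|\le R,\\+\infty,&\text{otherwise.}\end{cases}$$

The terms involving $\rho$ serve only to handle queries of very large norm. Other radial terms are used for this purpose in [4, 6].

**Lemma 3.2.** *Let $F=G+H$.*

*a) $G$ is convex, $\|G''\|\le3m^2$, and $G''$ is $6$-Lipschitz.*

*b) $F$ has a minimizer of norm at most $R$.*

*c) If $q_n(x)\le\eta\rho(x)$, then $F(x)-\min F\ge B$.*

*Proof.* For $i\in I_g$ we have $\nabla\ell_i=(-u_i,u_{i-1})$, where $u_0=0$. These vectors are orthogonal and have norm at most $\sqrt2$. The quadratic part of $G$ has Hessian norm $2m^2$. Hence a) follows from (6), Lemma A.1 and $m\ge2$. Statement b) follows from compactness.

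To prove c), use Bessel's inequality, the inequality $ct^2/2\ge t-1/(2c)$ for $c>0$, and (7) to obtain

$$\frac{m^2}2\|x^1-x^2\|^2\ge\sum_i\frac{m^2w_i^2}2(p_i-q_i)^2\ge\sum_i(p_i-q_i)-\frac B2.$$

Moreover, $\Phi\ge\sum_{i\in I_g}\ell_i-B+\eta\rho$ by (8), and $H\ge\sum_{i\in I_h}\ell_i-B$. Since $\sum_i(\ell_i+p_i-q_i)=4B-q_n$, adding the three bounds gives

$$F\ge\frac{3B}2-q_n+\eta\rho.$$

On the other hand, the point $x^\circ$ with both components equal to $4B\sum_iw_iu_i$ has norm at most $4B\sqrt{6B}\le R$. Every $\ell_i$ vanishes at $x^\circ$. Therefore $F(x^\circ)=(B+1)\eta\rho(x^\circ)\le B/2$ by (6). □

The instances of Theorem 3.1 are

$$g(x)=\alpha G(x/\beta),\qquad h(x)=\alpha H(x/\beta),\qquad\alpha=\frac{2\delta}B,\quad\beta=\frac DR.\tag{10}$$

They satisfy A.1–A.3, because (5) gives

$$\frac{3m^2\alpha}{\beta^2}=\frac{600n^2\delta}{D^2}\le L_0,\qquad\frac{6\alpha}{\beta^3}=\frac{12000B^{7/2}\delta}{D^3}\le L_1.$$

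A gap of $B$ for $F$ is a gap of $2\delta$ for $f$. A query to $(g,h)$ is equivalent to a query of the same kind to $(G,H)$, with $\lambda$ replaced by

$$\alpha\lambda/\beta^2=200B^2\lambda\delta/D^2.\tag{11}$$

### 3.2 What one query reveals

Let $\Pi_k$ be the orthogonal projector onto $\operatorname{span}\{u_1,\dots,u_k\}$. Call $x\in\mathbb E$ *$k$-generic* if

$$\sum_{i>k}\langle u_i,x^j\rangle^2\le\theta^2\|(I-\Pi_k)x^j\|^2,\qquad j=1,2.\tag{12}$$

Since $\theta\le1$, a $k$-generic point is also $(k+1)$-generic. If $x$ is $k$-generic and $\|x\|\le R$, then

$$|p_i(x)|,\ |q_i(x)|\le\sqrt m\,\theta R\le\frac1{4m},\qquad i>k.\tag{13}$$

Let $G_k$ and $H_k$ be obtained from $G$ and $H$ by deleting the summands with $i>k$. They depend only on $u_1,\dots,u_k$. For $0\le k<n$, let $\bar k$ be the smallest multiple of $m$ greater than $k$. To a query to $(G,H)$ we associate the index

$$k'=\begin{cases}k+1&\text{for a simple query},\\ \min\{\bar k,\ k+2+\lceil m\sqrt{2\lambda}\,\rceil\}&\text{for a Newton query with stepsize }\lambda,\\ \bar k&\text{for a general query}.\end{cases}\tag{14}$$

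**Lemma 3.3.** *Let $y$ be the resolvent point or minimizer returned when the query is put to $(G_{k+1},H_{k'})$. Assume that $y$ is $k'$-generic and, for a simple or Newton query, that the query point $x$ is $k$-generic. Then $(G,H)$ and $(G_{k+1},H_{k'})$ give the same answer.*

*Proof.* For $i\in I_g$ with $i\ge k+2$, genericity gives $\ell_i(x)\le\sqrt2\theta\|x\|<\eta\rho(x)$. Thus $G=G_{k+1}$ near $x$. Also $H(x)=H_{k'}(x)$: this follows from (13) if $\|x\|\le R$, and otherwise both values are infinite.

For each kind of query, the two answers therefore minimize the same strictly convex function, added to $H$ and to $H_{k'}$ respectively. Since $H\ge H_{k'}$, it suffices to show that

$$\ell_i(y)<1/m\qquad\text{for all }i\in I_h\text{ with }i>k'.$$

We have $\|y\|\le R$, so (13) proves this for $i\ge k'+2$. If $k'$ is a multiple of $m$, then $k'+1\notin I_h$ and we are done. This covers general queries. In the remaining cases it suffices, again by (13), to prove

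$$q_{k'}(y)\le\frac1{2m}.\tag{15}$$

*Simple queries.* The optimality condition is $(1+\mu)y=x-z$, where $\mu\ge0$ comes from the ball constraint and $z\in\operatorname{span}\{\nabla\ell_i:i\le k+1\}$. The component $z^2$ lies in the range of $\Pi_k$. Hence

$$|\langle u_{k+1},y^2\rangle|=\frac{|\langle u_{k+1},x^2\rangle|}{1+\mu}\le\frac{\theta\|(I-\Pi_k)x^2\|}{1+\mu}=\theta\|(I-\Pi_k)y^2\|\le\theta R,$$

which implies (15).

*Newton queries with $k'<\bar k$.* Here $J:=k'-k=2+\lceil m\sqrt{2\lambda}\,\rceil<m$, so $\lambda<1$. None of $k+1,\dots,k'$ is a multiple of $m$. Consequently $i\in I_h$ and $w_i=m^{-1/2}$ for $k+2\le i\le k'$.

By Lemma A.1(b), the optimality condition for $y$ can be written as

$$m^2(y^1-y^2,\ y^2-y^1)+\nu y+\sum_{i=k+2}^{k'}t_i\nabla\ell_i=\tau x+z.\tag{16}$$

Here $\nu\ge1/\lambda>1$, $\tau\in\mathbb R$, and both components of $z$ lie in the range of $\Pi_{k+1}$. The multipliers satisfy $0\le t_i\le1$, and $t_i>0$ only if $\ell_i(y)\ge1/m$.

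Applying $I-\Pi_{k+1}$ to either component of (16) gives

$$|\tau|\,\|(I-\Pi_{k+1})x^j\|\le2m^2R+\nu R+m\le4m^2R\nu.$$

Since $x$ is $(k+1)$-generic, it follows that $|\tau\langle u_i,x^j\rangle|\le4\theta m^2R\nu$ for $i\ge k+2$.

Write $p_i,q_i$ for the values at $y$, and set $T_i=mt_i/\nu$ and $T_{k'+1}=0$. Then $0\le T_i\le m\lambda$. For $k+2\le i\le k'$, take the inner product of each component of (16) with $u_i$ and divide by $\nu w_i$. This yields

$$\frac{m^2}\nu(p_i-q_i)+p_i-T_i=e_i,\qquad\frac{m^2}\nu(q_i-p_i)+q_i+T_{i+1}=e_i',\tag{17}$$

where $|e_i|,|e_i'|\le4\theta m^{5/2}R\le1/(4m)$.

Suppose that $q_i>1/(2m)$ for such an $i$. The second equation in (17) gives $p_i>q_i$. The sum of the two equations then gives

$$T_i=T_{i+1}+q_i+(p_i-e_i-e_i')>T_{i+1}+q_i>0.$$

Thus $t_i>0$, and therefore $q_{i-1}\ge p_i+1/m>q_i+1/m$.

If (15) failed, we could apply this argument successively to $i=k',k'-1,\dots,k+2$. We would obtain

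$$T_{k+2}>\sum_{j=0}^{J-2}\frac jm\ge\frac{(J-2)^2}{2m}\ge m\lambda,$$

a contradiction. □

### 3.3 Proof of Theorem 3.1

By (10), we may regard the method as querying $(G,H)$. Draw $(u_1,\dots,u_n)$ uniformly among orthonormal frames, independently of the seed. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the seed and $u_1,\dots,u_k$.

We define a simulated run with a level $k$, initially zero. In each round, answer every query using $(G_{k+1},H_{k'})$, with its own index $k'$ from (14). Then replace $k$ by the largest $k'$ of the round.

We first bound the level. By (5), a simple query has $(k'-k)/n\le50/N_*$. Every query has

$$\frac{k'-k}n\le\frac1B\le\frac{100}{N_*}+\frac{100}{S_*}.$$

By (11), a Newton query whose original stepsize is $\lambda$ also has

$$\frac{k'-k}n\le\frac3n+\frac{20\sqrt{\lambda\delta}}D\le\frac{150}{N_*}+\frac{20\sqrt{\lambda\delta}}D.$$

Thus a round raises the level by at most $150n$ times its price, and the level never exceeds $3n/4$. In particular the simulation is well defined and has fewer than $n$ rounds.

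By induction, each level $k$ is a stopping time for $(\mathcal F_j)$, and the next queries and their indices $k'$ are $\mathcal F_k$-measurable. Each $k'$ is then a stopping time, and the corresponding simulated answer is $\mathcal F_{k'}$-measurable.

For any such stopping time $k$ and any $\mathcal F_k$-measurable vector $v\in\mathbb R^M$, conditional rotational invariance gives

$$\mathbf E\Big[\sum_{i>k}\langle u_i,v\rangle^2\ \Big|\ \mathcal F_k\Big]=\frac{n-k}{M-k}\|(I-\Pi_k)v\|^2\le\frac nM\|(I-\Pi_k)v\|^2.$$

By Markov's inequality, the corresponding inequality in (12) fails with probability at most $n/(M\theta^2)$. Apply this to both components of each query point at its level $k$, of each returned point $y$ at its index $k'$, and of the output at the final level. There are at most $4Qn$ such vectors. Hence all these points are generic with probability at least $1-4Qn^2/(M\theta^2)\ge3/4$.

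On this event, Lemma 3.3 and induction show that the simulated run is the true run. The final level is less than $n$ and $w_n=1$, so the output satisfies $q_n(\hat y)\le\theta\|\hat y\|\le\eta\rho(\hat y)$. By Lemma 3.2(c), its gap is at least $B$.

Averaging over the frame gives a fixed frame for which this happens with probability at least $3/4$ over the seed. The scaling (10) completes the proof. □

## 4 A matching Newton proximal extragradient method

We next show that the prices are correct for every nondecreasing list of stepsize bounds. The method below is the A-HPE iteration with the damping of [2] and the choice of weights in [6, Section 2.1]. We add the stepsize bounds and a backtracking loop that uses only the subproblems (2).

**Damped A-NPE Method**

0) Let $\delta>0$ and $0<\Lambda_1\le\Lambda_2\le\dots\le\infty$ be given. Set $\bar A=D^2/(2\delta)$, $\kappa=\bar A^{1/3}/S_*$, $A=0$ and $x=y=0$.

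1) If $A\ge\bar A$, output $y$ and **stop**. Otherwise, let $j$ be the index of the next Newton query. Find $a>0$ such that
$$a=\min\{\kappa U^{2/3},\sqrt{\Lambda_jU}\},\qquad U=A+a,$$
and set $\lambda=a^2/U$ and $\tilde x=(Ay+ax)/U$.

2) For $i=0,1,\dots$, set $\gamma=2^{-i}$ and query $\tilde y=y(\gamma\lambda,\tilde x)$, until $L_1\gamma\lambda\|\tilde y-\tilde x\|\le1$.

3) Compute $v=\nabla g(\tilde y)-\nabla g_{\tilde x}(\tilde y)+(\tilde x-\tilde y)/(\gamma\lambda)$. Replace $(A,x,y)$ by
$$\Big(A+\gamma a,\quad x-\gamma av,\quad\frac{(1-\gamma)Ay+\gamma U\tilde y}{A+\gamma a}\Big),$$
and return to step 1.

**end**

The equation in step 1 has a unique solution, since its right side divided by $a$ decreases continuously from $\infty$ to $0$. Step 2 terminates by Proposition 2.3(b). Step 3 takes one round of simple queries.

**Theorem 4.1.** *Let $0<\Lambda_1\le\dots\le\Lambda_S\le\infty$ satisfy $\sum_{j=1}^S\omega(\Lambda_j)\ge8$, and put $\Lambda_j=\Lambda_S$ for $j>S$. On every instance, the damped A-NPE method outputs $y$ with $f(y)-f_*\le\delta$. It uses at most $S$ simple rounds and at most $S$ Newton queries, the $j$-th of which has stepsize at most $\Lambda_j$.*

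*Proof.* Step 1 gives $\lambda\le\min\{\kappa^2U^{1/3},\Lambda_j\}$. Since the bounds are nondecreasing, every query in step 2 respects its bound.

Put $r=\|\tilde y-\tilde x\|$. The optimality condition for (2) gives $v\in\partial f(\tilde y)$, and A.2 gives

$$\|\gamma\lambda v+\tilde y-\tilde x\|\le\gamma\lambda L_1r^2/2\le r/2.$$

Let $\mathcal E=A(f(y)-f_*)+\frac12\|x-x_*\|^2$, where the first term is zero if $A=0$. The subgradient inequalities for $v$, evaluated at $y$ and $x_*$, imply

$$U(f(\tilde y)-f_*)\le A(f(y)-f_*)+U\langle v,\tilde y-\tilde x\rangle+a\langle v,x-x_*\rangle.$$

Using convexity for the new $y$ and the identity $a^2=\lambda U$, we find that step 3 changes $\mathcal E$ by at most

$$\gamma U\langle v,\tilde y-\tilde x\rangle+\frac{\gamma^2a^2}2\|v\|^2=\frac U{2\lambda}\big(\|\gamma\lambda v+\tilde y-\tilde x\|^2-r^2\big)\le-\frac{3U}{8\lambda}r^2.\tag{18}$$

Hence $0\le\mathcal E\le D^2/2$ throughout, and $f(y)-f_*\le\delta$ once $A\ge\bar A$.

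Suppose that step 2 ends with $i\ge1$. The preceding trial failed, so Proposition 2.3(b) gives $r>2^i/(4L_1\lambda)$. Since $U/\lambda^3\ge\kappa^{-6}$ and $L_1^2D^2\kappa^6=S_*/4$, inequality (18) shows that $\mathcal E$ drops by at least $3\cdot4^iD^2/(32S_*)$. The iteration makes $i+1\le4^i/2$ Newton queries. All such iterations together therefore make at most $8S_*/3$ Newton queries.

An iteration with $i=0$ makes one Newton query and replaces $A$ by $U$. It raises either $A^{1/3}$ by at least $a/(3U^{2/3})=\kappa/3$, or $A^{1/2}$ by at least $a/(2\sqrt U)=\sqrt{\Lambda_j}/2$. In particular, the method stops.

Before the last iteration we have $A<\bar A$. Apart from that iteration, the first alternative thus occurs fewer than $3S_*$ times, and the occurrences of the second satisfy $\sum_j\sqrt{\Lambda_j\delta}/D<\sqrt2$. The sum of $\omega(\Lambda_j)$ over all Newton queries except the last is consequently at most $8/3+3+\sqrt2<8$. Hence there are at most $S$ Newton queries, and so at most $S$ iterations. □

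To compare with Theorem 3.1, suppose that $N_*\ge50$ and that we are offered $N$ rounds of total price at least $12$, to be used in any order and with stepsizes up to the offered values. If $N\ge4N_*$, Proposition 2.3(a) gives accuracy $\delta$ with simple rounds alone. Otherwise the additional charges sum to at least $8$, and Theorem 4.1 gives accuracy $\delta$ after adding at most one simple round per Newton query.

## 5 Application I: Optimal error and the need for large stepsizes

We now restate the two theorems in terms of query counts.

Consider methods that use simple and Newton queries in at most $N$ rounds, where at most $S$ rounds contain Newton queries and all Newton stepsizes are at most $\Lambda$. Let $\operatorname{Err}(N,S,\Lambda)$ be the infimum of those $\delta$ for which, in every dimension, some such method has error at most $\delta$ with probability at least $1/2$ on every instance.

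**Theorem 5.1.** *Let $2\le S\le N$ and $1/(L_1DS^2)\le\Lambda\le\infty$. Then, with absolute constants,*

$$\operatorname{Err}(N,S,\Lambda)=\Theta\Big(\min\Big\{\frac{L_0D^2}{N^2},\ \frac{L_1D^3}{S^{7/2}}+\frac{D^2}{\Lambda S^2}\Big\}\Big).$$

*For $\Lambda=\infty$, the same holds if the $S$ rounds may also contain general queries.*

*Proof.* Let $\Delta=\max\{L_1D^3/S^{7/2},D^2/(\Lambda S^2)\}$, so that $\Delta\le L_1D^3$.

For the lower bound, take $\delta=400^{-7/2}\min\{L_0D^2/N^2,\Delta\}$. Then $N_*\ge400N$, $S_*\ge400$ and $\omega(\Lambda)\le1/(400S)$. The total price is at most $1/200$, and Theorem 3.1 applies. General queries carry the additional charge $\omega(\infty)$, so they are covered when $\Lambda=\infty$.

For the upper bound, $\lfloor N/2\rfloor\ge N/3$ iterations of the method in Proposition 2.3(a) give error at most $18L_0D^2/N^2$. Alternatively, for $\delta=24^{7/2}\Delta$ we have $\omega(\Lambda)\ge24/S$. Theorem 4.1 then applies with $\lfloor S/2\rfloor\ge S/3$ Newton queries and at most $S$ rounds in all. □

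**Theorem 5.2.** *Assume that $\min\{N_*,S_*\}\ge50$, and let $\mathbb E$ be as in Theorem 3.1. Suppose that a method on $\mathbb E$ uses simple and Newton queries in at most $N_*/600$ rounds, at most $S\ge1$ of which contain Newton queries. Suppose also that it has error at most $\delta$ with probability at least $1/2$ on every instance. Then, on some run, more than $S_*/600$ rounds contain a Newton query with*

$$\lambda\ge\frac{D^2}{600^2\,\delta S^2}=\Big(\frac{S_*}{600S}\Big)^2\frac{S_*^{3/2}}{L_1D}.\tag{19}$$

*Proof.* Otherwise the total price of every run is at most $1/600+1/600+S/(600S)=1/200$. The three terms account for the basic charge, the Newton rounds satisfying (19), and the other Newton rounds. This contradicts Theorem 3.1. □

Under these assumptions, a method with $\mathcal O(S_*)$ Newton rounds must use stepsizes $\Omega(S_*^{3/2}/(L_1D))$ in a constant fraction of them. This is the order that the large-step condition enforces through inequality (33) of [9].

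## 6 Application II: Unconstrained problems

When $h=0$, a method that sees the Hessian matrix can solve (2) by itself. The corresponding question then concerns methods that access the Hessian only through vectors. In this section we therefore use two other kinds of queries:

- a *product query* $(x,v)$ returns $g(x)$, $\nabla g(x)$ and $g''(x)v$;
- a *solve query* $(x,v,\chi)$ returns $\chi(g''(x))v$, for a Borel function $\chi:\mathbb R\to\mathbb R$ chosen by the method.

Solve queries include regularized Newton systems with arbitrary right-hand sides, as well as products with the pseudoinverse.

**Theorem 6.1.** *Assume that $\min\{N_*,S_*\}\ge50$, $S\le N$ and $N/N_*+S/S_*\le1/200$. There is a space $\mathbb E$, of dimension polynomial in $N_*$ and $Q$, with the following property. For every method on $\mathbb E$ with at most $N$ rounds of product and solve queries, at most $S$ of which contain solve queries, there is an instance with $h=0$ on which $f(\hat y)-f_*\ge2\delta$ with probability at least $3/4$.*

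The delaying links are now quadratic, so they do not vanish near a random query. We hide them among many identical copies. This follows the reduction of randomized matrix-vector methods to block Krylov methods in [3].

*Proof.* Keep the parameters of Subsection 3.1. Let $\mathbb E=(\mathbb R^M)^n$, with elements $X=(X_1,\dots,X_n)$, and fix a unit vector $e\in\mathbb R^M$. Set

$$p_0\equiv4B,\qquad p_i(X)=\langle e,X_i\rangle/w_i,\qquad\ell_i=p_{i-1}-p_i.$$

Define $\Phi$ by (9), and let

$$G(X)=\frac m4\sum_{i\in I_h}\Big\|\frac{X_{i-1}}{w_{i-1}}-\frac{X_i}{w_i}\Big\|^2+\Phi(X).$$

The Hessian $K$ of the quadratic part has norm at most $2m^2$. By Lemma A.1, $G$ has the properties in Lemma 3.2(a).

The point with components $X_i^\circ=4Bw_ie$ has norm at most $R$, and $G(X^\circ)=(B+1)\eta\rho(X^\circ)\le B/2$. Since $G\ge(B+1)\eta\rho$ everywhere, $G$ has a minimizer of norm at most $R$. Using $mt^2/4\ge t-1/m$ and (8), we also get $G\ge2B-p_n+\eta\rho$. Therefore

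$$p_n(X)\le\eta\rho(X)\quad\Longrightarrow\quad G(X)-\min G\ge B.\tag{20}$$

By the scaling (10), it suffices to run the method on $G(O^\top\cdot)$, where $O$ is a uniformly random orthogonal map of $\mathbb E$. Since $N<n$, the method submits at most $2Qn$ vectors, including its output. Realize the run as in Lemma A.2, with Gaussian vectors $\Gamma_1,\dots,\Gamma_{2Qn}$.

Let $Y\subset\mathbb R^M$ be spanned by all components of these Gaussian vectors. It is a uniformly random subspace of dimension $2Qn^2$. Its projector satisfies $\mathbf E\|P_Ye\|^2=2Qn^2/M$, so $\|P_Ye\|\le\theta$ with probability at least $3/4$. Assume this event, and define

$$Z_k=\{X:\ X_i\in Y+\mathbb Re\ \text{ for }i\le k,\quad X_i\in Y\ \text{ for }i>k\}.$$

All the $\Gamma_j$ lie in $Z_0$. The operator $K$ couples only neighboring components within a block. Hence $KZ_k\subset Z_{k+1}$ and $KZ_{\bar k}\subset Z_{\bar k}$.

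If $X\in Z_k$, then $|\langle e,X_i\rangle|\le\theta\|X_i\|$ for $i>k$. Thus $\ell_i(X)<\eta\rho(X)$ for all $i\in I_g$ with $i\ge k+2$, while $\nabla\ell_i\in Z_{k+1}$ for $i\le k+1$. Lemma A.1(b) now gives

$$\nabla G(X)\in Z_{k+1},\qquad G''(X)Z_k\subset Z_{k+1},\qquad G''(X)Z_{\bar k}\subset Z_{\bar k}.$$

The operator $\chi(G''(X))$ is a polynomial in $G''(X)$, so it also preserves $Z_{\bar k}$.

By Lemma A.2 and induction, the images under $O^\top$ of all submitted and returned vectors lie in $Z_k$, where $k$ starts at zero, grows by one in a round of product queries, and grows by at most $m$ in any other round. By (5), its final value is at most

$$N+mS\le150n\,(N/N_*+S/S_*)<n.$$

The image of the output therefore satisfies the hypothesis of (20). Averaging over $O$ gives a fixed instance. □

When $h=0$, the methods of Proposition 2.3(a) and Theorem 4.1 can be run with product and solve queries. The number of solves is unchanged, and the number of rounds grows by at most a constant factor. Hence, for $3\le S\le N$, the optimal error in this model is also given by (4).

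## 7 Concluding remarks

We close with three remarks on the scope of the results.

First, they are compatible with the savings in [5, 12]. Reusing a Hessian reduces the number of Hessian evaluations. Theorems 3.1 and 6.1 show that, with $o(N_*)$ rounds, the number of subproblems solved with those Hessians must still be $\Omega(S_*)$.

Second, these are oracle bounds in high dimension. In Section 3 the function $h$ is available only through queries, and in Section 6 the same is true of the Hessian. The results do not bound the arithmetic cost of an explicitly given problem.

Third, the dependence on the stepsizes is proved only for the composite model, and all our bounds concern function values. We have not determined the corresponding prices for the residual criterion of [9, Theorem 7.16].

## A Auxiliary results

**Lemma A.1.** *Let $\ell_i$ be at most $B$ affine functions on $\mathbb E$ with mutually orthogonal gradients of norm at most $\sqrt2$. Let $0<(B+1)\eta\le1/8$ and $\Phi=\sum_i\psi(\ell_i-\eta\rho)+(B+1)\eta\rho$.*

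*a) $\Phi$ is convex, $\|\Phi''\|\le3$, and $\Phi''$ is $6$-Lipschitz.*

*b) Let $W(x)$ be spanned by $x$ and the vectors $\nabla\ell_i$ with $\ell_i(x)>\eta\rho(x)$. Then $\nabla\Phi(x)\in W(x)$, and there is $c(x)\ge0$ such that $\Phi''(x)v-c(x)v\in W(x)$ for all $v$.*

*Proof.* Put $s_i=\ell_i-\eta\rho$ and $b=\eta\big(B+1-\sum_i\psi'(s_i)\big)\in[0,1/8]$. Then

$$\nabla\Phi=\sum_i\psi'(s_i)\nabla\ell_i+\frac b\rho x,\qquad\Phi''=\sum_i\psi''(s_i)\nabla s_i\nabla s_i^\top+\frac b\rho\Big(I-\frac{xx^\top}{\rho^2}\Big).$$

These formulas prove convexity and b).

Let dots denote derivatives along a line with unit speed. Differentiating $\rho^2=1+\|x\|^2$ gives $|\dot\rho|\le1$, $0\le\ddot\rho\le1$ and $|\dddot\rho|=3|\dot\rho|\ddot\rho/\rho\le3$. Since $\eta\sqrt B\le1/16$, we have $(\sum_i\dot s_i^2)^{1/2}\le\sqrt2+1/16\le3/2$. Hence $\ddot\Phi\le9/4+1/8\le3$, and

$$|\dddot\Phi|=\Big|\sum_i\psi'''(s_i)\dot s_i^3-3\eta\ddot\rho\sum_i\psi''(s_i)\dot s_i+b\dddot\rho\Big|\le\frac\pi2\cdot\frac{27}8+\frac9{32}+\frac38<6.$$

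The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal, so a) follows. □

**Lemma A.2.** *Suppose that a method submits at most $q$ vectors, including its output, when making product and solve queries to $G(O^\top\cdot)$. Let $O$ be a uniformly random orthogonal map independent of the seed. The run can be realized jointly with independent standard Gaussian vectors $\Gamma_1,\dots,\Gamma_q\in\mathbb E$ so that the following holds almost surely. For each submitted vector $x$, the vector $O^\top x$ lies in the span of the $\Gamma_j$ and the images under $O^\top$ of the vectors returned in earlier rounds.*

*Proof.* We sample $O$ gradually. Maintain a subspace $V$, initially $\{0\}$, and a linear isometry $T:V\to\mathbb E$.

In each round, first process all submitted vectors. If the $j$-th submitted vector has a nonzero component $x'$ orthogonal to $T(V)$, extend $T$ by mapping the normalized projection of $\Gamma_j$ onto $V^\perp$ to $x'/\|x'\|$.

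Next, for each query $(x,v)$, compute the answer of $G$ at $(T^{-1}x,T^{-1}v)$. If a vector $a$ in this answer is outside $V$, extend $T$ by mapping its normalized projection onto $V^\perp$ to a fresh uniform unit vector in $T(V)^\perp$. Return the vectors $Ta$ and any function value. After processing the output as a submitted vector, choose $O$ uniformly among the orthogonal extensions of $T$.

For a uniform orthogonal extension of $T$, the image of a unit vector in $V^\perp$ is uniform on the unit sphere of $T(V)^\perp$. Given this image, the map is uniform among the extensions of the enlarged isometry. The same holds for preimages. Backward induction over the steps above therefore shows that $O$ is uniform and independent of the seed.

All answers agree with those of $G(O^\top\cdot)$, and the span property holds by construction. □

## References

[1] Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 178:327–360, 2019.

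[2] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. In *Advances in Neural Information Processing Systems*, 2022.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. In *IEEE Symposium on Foundations of Computer Science*, 2023.

[4] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.*, 21, 2020.

[5] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *International Conference on Machine Learning*, 2023.

[6] Y. Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

[7] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. In *Advances in Neural Information Processing Systems*, 2021.

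[8] D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In *Advances in Neural Information Processing Systems*, 2022.

[9] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 23(2):1092–1125, 2013. Numbering follows the revised manuscript of May 24, 2012.

[10] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.

[12] X. Zhang, L. Chen, C. Liu, and J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
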